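\documentclass{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\def\bproof{\noindent\textbf{Proof. }}
\def\eproof{\hfill$\Box$\medskip}

\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cS{{\mathcal S}}
\def\cX{{\mathcal X}}
\def\xx{{\bf x}}
\def\EE{{\mathbb E}}
\def\gmax{g_{\rm max}}
\def\gvote{g_{\rm vote}}

\begin{document}

\title{On Benign Overfitting in LAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logical analysis of data, LAD, classifies by patterns, which are conjunctions
satisfied by training points of one class only. Unrestricted patterns fit every wrong
label, so VC bounds cannot explain their success on noisy data. We prove that they
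nevertheless attain the Bayes error. On $n$ uniform binary features, following the
pattern of largest coverage learns every DNF of bounded degree under random label noise
from $N$ examples, whenever $\log n\ll N\le 2^{o(n)}$. On $d\ge2$ numerical features
with a mildly integrable density, the coverage-weighted vote of all prime patterns
attains the Bayes error for every law of the labels. The largest-coverage rule has this
last property if and only if $d=2$.
\end{abstract}

\maketitle

\section{Introduction}
A training set for two-class classification is a list of feature vectors, each labeled
$0$ or $1$. The {\it Logical Analysis of Data} (LAD), introduced by Hammer~\cite{ham86}
and developed by Crama et al.~\cite{cra88}, explains the labels by {\it patterns}:
conjunctions that hold at some training points of one class and at none of the other.
The more points a pattern covers, the better it is justified. Boros et
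al.~\cite{bor11} observed that classifiers built from the ``most justifiable'' rules do
not appear to overfit, although these rules are found by optimization.

Jothishwaran et al.~\cite{jot23} proposed an explanation. They estimated the
Vapnik-Chervonenkis (VC) dimension of disjunctive normal forms (DNFs) with $t$ cubic terms
in $n$ variables to be of order $t\log n$, so that the in-sample and out-of-sample errors
of such DNFs are close. Anthony~\cite{ant12} had given other generalization bounds for
LAD. However, LAD itself does not limit the degree or the number of its patterns. If some
labels are wrong, it fits them too. The in-sample error is then zero, the out-of-sample
error is at least the noise rate, and the two errors are not close.

In this article, we show that LAD can be asymptotically optimal even then. We study the
two basic ways of classifying with patterns: following the applicable pattern of largest
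coverage, and taking a weighted vote of the applicable prime patterns. Neither is
regularized in any way.
\begin{itemize}
\item On uniform binary features, the first rule learns every DNF of bounded degree under
random label noise, as soon as the sample size is large compared with $\log n$
(Theorem~\ref{binary}).
\item On $d\ge2$ numerical features, the vote attains the Bayes error with no assumption
on the labels. It even recovers the class probabilities (Theorem~\ref{vote}).
\item On numerical features, the first rule attains the Bayes error under random label
noise if and only if $d\ge2$, and under all laws of the labels if and only if $d=2$
(Theorem~\ref{maxrule}).
\end{itemize}

Fitting noise without loss of accuracy is called benign overfitting; see Bartlett et
al.~\cite{bar20}. In fixed dimension, it was obtained with singular weights by Devroye et
al.~\cite{dev98} and Belkin et al.~\cite{bel18}, and with median forests by Arnould et
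al.~\cite{arn23}. Wang et al.~\cite{wan22} obtained it for sparse linear regression with
many more features than examples. The closest work to our numerical results is that of
Lin and Jeon~\cite{lin06} and Biau and Devroye~\cite{bia10} on layered nearest neighbors.
We owe to them the idea that boxes of different shapes give a point about
$(\log N)^{d-1}$ neighbors to average over. Their neighbors do not depend on the labels,
whereas patterns are selected by the labels. We know of no earlier consistency theorem
for LAD classifiers that fit noisy labels exactly.

\section{Patterns and logical analysis of data}
\label{patterns}

Let $\cB=\{0,1\}$ and $[n]=\{1,\ldots,n\}$. We use two feature spaces $\cX$, and we
identify a conjunction with the set of points satisfying it. For binary features,
$\cX=\cB^n$ and a {\it term} is a subcube, whose {\it degree} is the number of fixed
coordinates. For numerical features, $\cX=(0,1)^d$. LAD binarizes such features by
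comparing them with cutpoints~\cite{bor97}. We allow all cutpoints, so a term is an open
box $\prod_{i\in[d]}(a_i,b_i)\subseteq\cX$.

Let $\cD=\{(\xx^{(i)},y^{(i)}):i\in[N]\}$ be a training set, and let $y\in\cB$.
\begin{definition}
A term is a $y$-pattern if it contains a training point with label $y$ and none with
label $1-y$. Its coverage is the number of training points it contains. It is prime if no
other $y$-pattern contains it.
\end{definition}
There are finitely many prime patterns, and every pattern lies in a prime one. Fix a
nondecreasing weight function $w$ on the nonnegative integers, of at most polynomial
growth, with $w(0)=0$ and $w(j)\ge j$. Examples are $w(j)=j$ and $w(j)=j^2$.
\begin{definition}
For $\xx\in\cX$, let $M_y(\xx)$ be the largest coverage of a $y$-pattern containing
$\xx$, or $0$ if there is none. Let $V_y(\xx)$ be the sum of $w(\text{coverage of }R)$
over the prime $y$-patterns $R$ containing $\xx$. The classifiers $\gmax$ and $\gvote$
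are given by
\[
\gmax(\xx)=1\iff M_1(\xx)>M_0(\xx),\qquad
\gvote(\xx)=1\iff V_1(\xx)>V_0(\xx).
\]
\end{definition}
The rule $\gmax$ is our formalization of classifying by the most justifiable rule.
Patterns of largest coverage through a given point were studied by Bonates et
al.~\cite{bon08}. The rule $\gvote$ is the discriminant of Boros et al.~\cite{bor00},
taken over all prime patterns and without normalizing the two sums.

If the training points are distinct, each lies in a pattern of its own class and in no
pattern of the other class. So both classifiers have in-sample error $E_{\rm in}=0$.

\section{The learning model}
\label{model}

The training examples are independent copies of a random pair $(X,Y)\in\cX\times\cB$.
Let $\mu$ be the law of $X$, and put
\[
\eta_y(\xx)=\Pr[Y=y\mid X=\xx],\qquad \mu_y(R)=\Pr[X\in R,\ Y=y].
\]
\begin{definition}
The out-of-sample error of $g$ is $E_{\rm out}(g)=\Pr[g(X)\ne Y\mid\cD]$. Its least
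possible value is the Bayes error $E^*=\EE\min\{\eta_0(X),\eta_1(X)\}$. A learning rule
$g$ is consistent if $\EE\,E_{\rm out}(g)\to E^*$ as $N\to\infty$.
\end{definition}
If $g^*(\xx)$ denotes a most likely label at $\xx$, then
\begin{equation}\label{excess}
\EE\,E_{\rm out}(g)-E^*=\int|\eta_1(\xx)-\eta_0(\xx)|\,\Pr[g(\xx)\ne g^*(\xx)]\,d\mu(\xx).
\end{equation}
We write whp for ``with probability tending to $1$''. By \eqref{excess}, $g$ is
consistent if $g(\xx)=g^*(\xx)$ whp for $\mu$-almost every $\xx$ with
$\eta_0(\xx)\ne\eta_1(\xx)$.
\begin{definition}
The labels follow the target function $f:\cX\to\cB$ with noise rate
$\varepsilon\in[0,1/2)$ if $\eta_{f(\xx)}(\xx)=1-\varepsilon$ for all $\xx$. In this case
$E^*=\varepsilon$.
\end{definition}
The behavior of $\gmax$ is governed by the purest term through a point, that is, by
\[
\theta_y(\xx)=\sup\{\mu_y(R)/\mu(R): R\text{ a term},\ \xx\in R,\ \mu(R)>0\}.
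\]

\section{LAD on binary features}
\label{LAD-binary}

In this section $X$ is uniform on $\cB^n$, and $n,N\to\infty$ in such a way that
\begin{equation}\label{range}
N/\ln n\to\infty,\qquad (\ln N)/n\to0.
\end{equation}

\begin{theorem}\label{binary}
Fix $\ell\ge1$ and $\varepsilon\in[0,1/2)$. Let the labels follow, with noise rate
$\varepsilon$, a DNF $f$ with any number of terms of degree at most $\ell$. Then
$E_{\rm in}(\gmax)=0$ whp, and $\EE\,E_{\rm out}(\gmax)\to\varepsilon$ uniformly in $f$.
\end{theorem}

The main step compares the largest patterns of the two classes. We write $\xx_K$ for the
restriction of $\xx$ to $K\subseteq[n]$.

\begin{proposition}\label{compare}
Fix $k\ge1$ and $0<\theta'<\theta\le1$. Suppose that $\xx\in\cB^n$, $y\in\cB$ and
$K\subseteq K^*\subseteq[n]$, with $|K^*|\le k$, satisfy the following.
\begin{enumerate}
\item[(a)] Given $X_K=\xx_K$, the label equals $y$ with probability $\theta$ and is
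independent of the features outside $K^*$.
\item[(b)] $\theta_{1-y}(\xx)\le\theta'$.
\end{enumerate}
Then $M_y(\xx)>M_{1-y}(\xx)$ whp, uniformly in $\xx$ and in the law of the labels.
\end{proposition}
\bproof
It suffices to show that every sequence of instances has a subsequence along which the
conclusion holds.

\smallskip
\emph{Step 1: the threshold.}
Let $D_0$ be the largest integer $D\in[1,n/e]$ with $2^DD\ln(n/D)\le N$, and put
\[
\lambda=\ln(n/D_0),\qquad m=N2^{-D_0}.
\]
By \eqref{range}, $D_0\to\infty$ and $D_0\le\log_2N=o(n)$, so $\lambda\to\infty$. The
maximality of $D_0$ gives $1/4\le D_0\lambda/m\le1$. Passing to a subsequence, we assume
that $D_0\lambda/m\to a\in[1/4,1]$. Note that $D_0$ and $\lambda$ are $o(m)$, and that
$m=o(N)$.

For $b,u>0$ and $0<\tau\le1$ define
\begin{gather*}
H(b,u)=b-u+u\ln(u/b),\qquad \Psi(u)=\min_{r\in\mathbb Z}H(2^{-r},u),\\
F_\tau(u)=\Psi(u)+u\ln(1/\tau).
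\end{gather*}
The function $H(\cdot,u)$ is convex, with minimum $0$ at $b=u$. So the minimum defining
$\Psi$ is attained at a power of two adjacent to $u$. It follows that $\Psi$ is
continuous and $0\le\Psi(u)\le u$. Hence $F_{\theta'}(u)=a$ has a largest solution
$u_0>0$, and $F_\theta(u_0)<a$. Fix $u_1>u_0$ with $F_\theta(u_1)<a$. On $[u_1,\infty)$
the function $(F_{\theta'}(u)-a)/u$ is positive and continuous, with lower limit at least
$\ln(1/\theta')$ at infinity. So for some $c>0$,
\begin{equation}\label{gap}
F_{\theta'}(u)\ge a+cu\qquad\text{for all }u\ge u_1 .
\end{equation}
Put $j=\lceil u_1m\rceil$. We show that $M_{1-y}(\xx)<j\le M_y(\xx)$ whp.

\smallskip
\emph{Step 2: the class $1-y$.}
There are $\binom nD\le\exp(D\ln(en/D))$ terms of degree $D=D_0+r$ through $\xx$. By
concavity in $D$, the exponent is at most $D_0(\lambda+1)+r\lambda$. The number $Z$ of
training points in such a term is binomial with mean $2^{-r}m$. For $h\ge1$, taking
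$z=2^rh/m$ gives
\[
\Pr[Z=h]\le z^{-h}\EE z^Z\le z^{-h}e^{2^{-r}m(z-1)}=e^{-mH(2^{-r},h/m)} .
\]
By (b), all $h$ points have label $1-y$ with conditional probability at most
$(\theta')^h$. So the expected number $T(r,h)$ of $(1-y)$-patterns through $\xx$ with
degree $D_0+r$ and coverage $h$ satisfies
\[
\ln T(r,h)\le(a+o(1))m+r\lambda-mH(2^{-r},h/m)-h\ln(1/\theta').
\]
Let $h\ge j$, and let $r_0$ be a large constant. If $-D_0\le r\le r_0$, then \eqref{gap}
gives $\ln T(r,h)\le-ch+o(m)$, and these terms sum to $o(1)$. If $r>r_0$, then
\[
H(2^{-r},h/m)\ge u_1(r\ln2+\ln u_1-1)\ge u_1r/2,
\]
while $(a+o(1))m+r\lambda\le u_1rm/4$. Thus $T(r,h)\le e^{-u_1rm/4}(\theta')^h$, and
these terms also sum to $o(1)$. Therefore $M_{1-y}(\xx)<j$ whp.

\smallskip
\emph{Step 3: the class $y$, first moment.}
Now fix $r$ with $H(2^{-r},u_1)=\Psi(u_1)$, and put $D=D_0+r-|K|$ and $q=2^{-D}$.
Condition on all labels and on the features in $K$. Let $N'$ training points agree with
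$\xx$ on $K$, and let $N_y$ of these have label $y$. By the law of large numbers, we may
assume that $qN'\sim2^{-r}m$ and $N_y\sim\theta N'$. By (a), the features of these $N'$
points outside $K^*$ are still independent fair bits.

Take $D$ disjoint groups of $G=\lfloor(n-k)/D\rfloor$ features outside $K^*$, so that
$\ln G\sim\lambda$. A word $\sigma\in[G]^D$ selects one feature from each group. Let
$R_\sigma$ be the term through $\xx$ that fixes these features and those in $K$. Let
$A_\sigma$ be the event that $R_\sigma$ is a $y$-pattern of coverage exactly $j$. Since
$j=o(N_y)$ and $q\to0$, Stirling's formula shows that its probability is
\[
\pi=\binom{N_y}{j}q^j(1-q)^{N'-j}=e^{-(F_\theta(u_1)+o(1))m}.
\]
Also $G^D=e^{(a+o(1))m}$. So the number $S$ of events $A_\sigma$ that occur has mean
$G^D\pi\ge e^{c'm}$, for a constant $c'>0$.

\smallskip
\emph{Step 4: the class $y$, second moment.}
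Suppose that $\sigma$ and $\sigma'$ differ in $i\ge1$ places. We claim that
\begin{equation}\label{corr}
\Pr[A_{\sigma'}\mid A_\sigma]\le\pi\exp(Cm2^{-i})
\end{equation}
for a constant $C$. Condition on the set $J$ of the $j$ points in $R_\sigma$. The $N'$
points then lie in $R_{\sigma'}$ independently. The probability is $2^{-i}\ge q$ for
points of $J$, and $q'=q(1-2^{-i})/(1-q)\le q$ for the others. Moreover
$(1-q')/(1-q)\le1+2q2^{-i}$. Put $z=2^{-i}/q$. The probability that $R_{\sigma'}$
contains exactly a given $j$-set $J'$ is therefore at most
\[
z^{|J\cap J'|}\exp(2qN'2^{-i})\,q^j(1-q)^{N'-j}.
\]
For a uniformly random $j$-subset $J'$ of the $N_y$ points with label $y$,
\[
\EE z^{|J\cap J'|}\le\sum_{U\subseteq J}z^{|U|}\Pr[U\subseteq J']
\le(1+zj/N_y)^j\le\exp\bigl(2^{-i}j^2/(qN_y)\bigr).
\]
Both $qN'$ and $j^2/(qN_y)$ are $O(m)$, which proves \eqref{corr}.

The ratio $\EE S^2/(\EE S)^2$ is the average of $\Pr[A_{\sigma'}\mid A_\sigma]/\pi$ over
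all pairs of words. Fix $i_0\ge1$ with $C2^{-i_0}\le a/4$, and split the pairs by their
distance $i$.
\begin{itemize}
\item Pairs with $i<i_0$ contribute at most $(DG)^{i_0}/(G^D\pi)=o(1)$.
\item Pairs with $i_0\le i\le D/2$ form a fraction at most
$2^DG^{-D/2}=e^{-(a/2+o(1))m}$. By \eqref{corr}, they contribute $o(1)$.
\item If $i=D$, the two events are independent. Pairs with $D/2<i<D$ form a fraction at
most $D/G$, and their ratio is at most $e^\zeta$, where
$\zeta=Cm2^{-D/2}=O(D2^{-D/2}\lambda)$. So pairs with $i>D/2$ contribute at most
\[
1+\zeta e^\zeta D/G=1+O(D^22^{-D/2})\,\lambda e^{o(\lambda)}/G=1+o(1).
\]
\end{itemize}
By Chebyshev's inequality, $S>0$ whp, and then $M_y(\xx)\ge j$.
\eproof

\noindent\textbf{Proof of Theorem~\ref{binary}. }
The training points are distinct with probability at least $1-N^22^{-n}$, which gives the
first assertion.

Call $K$ a certificate for $\xx$ if $f$ is constant on the points that agree with $\xx$
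on $K$. Fix $\delta>0$. All but a fraction $\delta$ of the points have a certificate of
size at most some $k=k(\ell,\delta)\ge1$. This is a standard fact, proved by induction on
$\ell$. It is trivial for constant $f$, which covers $\ell=0$. Otherwise choose $t$ with
$(1-2^{-\ell})^t\le\delta$, and take a maximal collection of terms of $f$ with disjoint
variables. If it has at least $t$ members, all but a fraction $\delta$ of the points
satisfy one of them, and that term is a certificate. If not, its fewer than $\ell t$
variables meet every term. Fixing them leaves a DNF of degree at most $\ell-1$, to which
the induction hypothesis applies.

Let $\xx$ have a certificate $K$ with $|K|\le k$, and put $y=f(\xx)$. Condition (a) of
Proposition~\ref{compare} holds with $K^*=K$ and $\theta=1-\varepsilon$. In any term
through $\xx$, a fraction at least $2^{-k}$ of the points agree with $\xx$ on $K$. So (b)
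holds with $\theta'=1-\varepsilon-(1-2\varepsilon)2^{-k}$. By \eqref{excess},
$\EE\,E_{\rm out}(\gmax)\le\varepsilon+\delta+o(1)$, and $\delta$ was arbitrary.
\eproof

The significance of Theorem~\ref{binary} is that the sample size $\log n$ suggested
in~\cite{jot23} remains sufficient, up to an arbitrarily slowly growing factor, when the
learner is not confined to cubic terms and fits all the noise. Both classes use irrelevant
literals to avoid inconvenient points. They have the same supply of such literals, so the
class with the purer term wins.

Proposition~\ref{compare} also identifies the limit when $\eta_1$ is any fixed function
of $k$ features. If $\theta_0(\xx)\ne\theta_1(\xx)$, then whp $\gmax(\xx)$ is the label
with the larger $\theta_y(\xx)$. When the noise rate varies, this need not be the Bayes
label. For example, let $\eta_1=2/5$ for $x_1=0$ and $\eta_1=1$ for $x_1=1$. At points
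with $x_1=0$ we get $\theta_1=7/10>3/5=\theta_0$.

\section{LAD on numerical features}
\label{LAD-numerical}

In this section the law of $(X,Y)$ is fixed and $N\to\infty$. We assume that $X$ has a
density $p$ on $(0,1)^d$ with
\begin{equation}\label{zygmund}
\int p\,\bigl(\ln(2+p)\bigr)^{d-1}<\infty .
\end{equation}
The function $\eta_1$ is only assumed to be measurable. Both classifiers are invariant
under increasing transformations of the individual features. So the results apply to
every law on $\mathbb R^d$ that can be brought to this form, such as a nondegenerate
Gaussian.

Let $\bar w(u)$ be the mean of $w(Z)$ for a Poisson variable $Z$ with mean $u$, and put
\[
\Gamma(\rho)=\frac1{(d-1)!}\int_0^\infty u^{2d-1}e^{-u}\,\bar w(\rho u)\,du .
\]
The function $\Gamma$ is finite and strictly increasing, with $\Gamma(0)=0$.

\begin{theorem}\label{vote}
Let $d\ge2$. Then $\gvote$ is consistent for every $\eta_1$. Moreover, for $\mu$-almost
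every $\xx$ and each $y$ with $\eta_y(\xx)<1$,
\begin{equation}\label{votelimit}
\frac{V_y(\xx)}{(\ln N)^{d-1}}\to\Gamma\Bigl(\frac{\eta_y(\xx)}{1-\eta_y(\xx)}\Bigr)
\quad\text{in probability.}
\end{equation}
\end{theorem}

\begin{theorem}\label{maxrule}
\begin{enumerate}
\item[(i)] If $d=2$, then $\gmax$ is consistent for every $\eta_1$.
\item[(ii)] If $d\ge3$, then $\gmax$ is consistent whenever the labels follow a
measurable target function with a noise rate $\varepsilon\in[0,1/2)$. However, for
uniform $X$ there is an $\eta_1$ with $\liminf\EE\,E_{\rm out}(\gmax)\ge E^*+1/15$.
\item[(iii)] If $d=1$, then neither $\gmax$ nor $\gvote$ is consistent for uniform $X$, a
constant target function and a noise rate $\varepsilon\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\subsection*{Regular points and shapes}
We use the following form of the strong differentiation theorem.
\begin{theorem}[Jessen, Marcinkiewicz and Zygmund~\cite{jmz35}; see~\cite{guz75}]
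\label{JMZ}
Let $\varphi\ge0$ satisfy \eqref{zygmund} in place of $p$. For almost every $\xx$, the
averages of $\varphi$ over the boxes $R\ni\xx$ are bounded, and the average of
$|\varphi-\varphi(\xx)|$ over $R\ni\xx$ tends to $0$ with the diameter of $R$.
\end{theorem}
Put $p_y=\eta_yp$. Call $\xx$ {\it regular} if $p(\xx)>0$ and the conclusion of
Theorem~\ref{JMZ} holds at $\xx$ for both $p_0$ and $p_1$. Then $\mu$-almost every point
is regular. From now on $d\ge2$ and $\xx$ is a fixed regular point. Positive constants
$c,C$ may depend on $\xx$ and may change from line to line.

Write $|R|$ for volume. For all boxes $R\ni\xx$,
\begin{equation}\label{mass}
\mu(R)\le C|R|,\qquad\text{and}\qquad\mu_y(R)\ge c|R|\quad\text{if }\eta_y(\xx)>0 .
\end{equation}
For the second bound, intersect $R$ with a cube of small fixed half-side $\delta$
centered at $\xx$. This retains a fraction at least $\delta^d$ of the volume, and the
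average of $p_y$ on the intersection is at least $p_y(\xx)/2$. In particular,
$\theta_y(\xx)<1$ whenever $\eta_y(\xx)<1$.

A box has {\it shape} $s\in\{0,1,2,\ldots\}^d$ if its $i$th side length lies in
$(e^{-s_i-1},e^{-s_i}]$ for every $i$. Put $|s|=\sum_is_i$, $L=\ln N$, and
\[
W_s=\{{\bf z}\in\cX:|z_i-x_i|<e^{-s_i}\text{ for all }i\}.
\]
At most $(m+1)^{d-1}$ shapes have $|s|=m$. For $\omega\ge1$, at most
$2d\omega(m+1)^{d-2}$ of them have $\min_is_i<\omega$. Since $m+1\le(L+1)(1+|m-L|)$, the
numbers $\psi_s=\exp(-\bigl||s|-L\bigr|)$ satisfy, for $T\ge0$,
\begin{equation}\label{sums}
\sum_{s:\,||s|-L|\ge T}\psi_s\le Ce^{-T/2}L^{d-1},\qquad
\sum_{s:\,\min_is_i<\omega}\psi_s\le C\omega L^{d-2}.
\end{equation}

\begin{lemma}\label{first}
Let $\eta_y(\xx)<1$ and fix $0<\gamma<1$. Let $\vartheta_s$ be the supremum of
$\mu_y(R)/\mu(R)$ over the boxes $R\ni\xx$ of shape $s$. For $N\ge4d$ and $j\ge1$, the
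expected number of prime $y$-patterns through $\xx$ with shape $s$ and coverage at least
$j$ is at most $C\psi_s\vartheta_s^{(1-\gamma)j}$.
\end{lemma}
\bproof
A $y$-pattern is prime exactly when each of its $2d$ facets either lies in the boundary
of $\cX$ or has a training point of label $1-y$ in its relative interior. Specify a prime
pattern by naming such a point for each facet of the second kind. There are at most
$4^dN^h$ specifications naming $h$ points. If the pattern contains $\xx$ and has shape
$s$, the named points lie in $W_s$. By \eqref{mass}, this has probability at most
$(Cv/N)^h$, where $v=Ne^{-|s|}$. If $v\le1$, the pattern is not all of $\cX$, so $h\ge1$.

Condition on named points that lie on the facets of a box $R\ni\xx$ of shape $s$. At
least $N/2$ independent examples remain. By \eqref{mass}, $R$ contains none of label
$1-y$ with probability at most $e^{-cv}$. It contains at least $j$ of them, all of label
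$y$, with probability at most $\vartheta_s^j$. The smaller of these bounds is at most
$e^{-\gamma cv}\vartheta_s^{(1-\gamma)j}$. Finally, the sum of $v^he^{-\gamma cv}$ over
the possible $h\le2d$ is at most $C\min\{v,1/v\}=C\psi_s$.
\eproof

Next we show that very different shapes behave like independent experiments. Let $\cS_m$
be the set of shapes with $|s|=m$ and $\min_is_i\ge\sqrt L$. If $m-L$ is bounded, then
$|\cS_m|\sim L^{d-1}/(d-1)!$. For $s\in\cS_m$, let $\xi_s$ be the labeled configuration
in $(-1,1)^d$ obtained from the training points in $W_s$ by the map
$z_i\mapsto e^{s_i}(z_i-x_i)$. Let $\Pi_v$ consist of two independent Poisson processes
on $(-1,1)^d$, with labels $0,1$ and intensities $vp_0(\xx),vp_1(\xx)$.

\begin{lemma}\label{average}
Let $\Phi$ be a measurable function of labeled configurations, bounded in absolute value
by a polynomial in the number of points. If $m-L$ is bounded and $v=Ne^{-m}$, then
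\[
\frac1{|\cS_m|}\sum_{s\in\cS_m}\Phi(\xi_s)-\EE\,\Phi(\Pi_v)\to0\quad\text{in probability.}
\]
\end{lemma}
\bproof
Let $s,s'\in\cS_m$ and $U=W_s\cup W_{s'}$, so that $\mu(U)=O(1/N)$. All distances below
are in total variation. By the Poisson approximation to the binomial law, the examples in
$U$ are within $N\mu(U)^2=o(1)$ of Poisson processes with intensities $Np_y$. These are
within
\[
N\sum_{y}\int_U|p_y-p_y(\xx)|=o(1)
\]
of Poisson processes with constant intensities $Np_y(\xx)$. The last estimate is uniform
in $s,s'$, because $\xx$ is regular and both boxes have volume $O(1/N)$ and diameter
$O(e^{-\sqrt L})$. So $\xi_s$ is within $o(1)$ of $\Pi_v$.

Suppose also that $|s_i-s_i'|\ge\sqrt L$ for some $i$. Then
$N|W_s\cap W_{s'}|=O(e^{-\sqrt L})$, so $(\xi_s,\xi_{s'})$ is within $o(1)$ of two
independent copies of $\Pi_v$. The numbers of points are binomial or Poisson with bounded
means, so $\Phi(\xi_s)$ and $\Phi(\Pi_v)$ have bounded fourth moments. Hence
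$\EE\,\Phi(\xi_s)=\EE\,\Phi(\Pi_v)+o(1)$, and the covariance of $\Phi(\xi_s)$ and
$\Phi(\xi_{s'})$ is $o(1)$. For each $s$, only $O(L^{(d-1)/2})=o(|\cS_m|)$ shapes $s'$
fail the separation condition. So the variance of the average tends to $0$.
\eproof

\subsection*{The vote of the prime patterns}
\noindent\textbf{Proof of Theorem~\ref{vote}. }
Let $\eta_y(\xx)<1$ and $\rho=p_y(\xx)/p_{1-y}(\xx)$. By Lemma~\ref{first} with
$\gamma=1/2$, the expected contribution of shape $s$ to $V_y(\xx)$ is at most
\[
C\psi_s\sum_{j\ge1}w(j)\theta_y(\xx)^{j/2}\le C\psi_s .
\]
Fix $T$. By \eqref{sums}, the shapes outside $\bigcup_{|m-L|<T}\cS_m$ contribute at most
$(Ce^{-T/2}+o(1))L^{d-1}$ in expectation.

Let $\Phi(\xi)$ be the total weight of the boxes that contain the origin, have all side
lengths in $(1/e,1]$, contain no point of label $1-y$, and have such a point in the
relative interior of every facet. If $\xi$ has $Z$ points, then $\Phi(\xi)\le Z^{2d}w(Z)$.
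For large $N$ and $s\in\cS_m$, the contribution of shape $s$ to $V_y(\xx)$ is exactly
$\Phi(\xi_s)$.

We compute $\EE\,\Phi(\Pi_v)$ by applying the multivariate Mecke
equation~\cite[Theorem~4.4]{las17} to the $2d$ facet points. Dumitrescu and
Jiang~\cite{dum13} made a related count of all maximal empty boxes. Put
$\beta=vp_{1-y}(\xx)$, and consider a box with sides $\ell_1,\ldots,\ell_d$ and volume
$A$. Its translates containing the origin have measure $A$. The positions of the points
within their facets have measure $\prod_i(A/\ell_i)^2=A^{2d-2}$. The box is free of label
$1-y$ with probability $e^{-\beta A}$, and its expected weight is $\bar w(\rho\beta A)$.
With $Q(u)=u^{2d}e^{-u}\bar w(\rho u)$, this gives
\[
\EE\,\Phi(\Pi_v)=\int_{(1/e,1]^d}Q(\beta\ell_1\cdots\ell_d)\,
\frac{d\ell_1}{\ell_1}\cdots\frac{d\ell_d}{\ell_d}.
\]
Sum this over $v=Ne^{-m}$, $m\in\mathbb Z$. For fixed $\ell_1,\ldots,\ell_{d-1}$, the
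ranges of the argument of $Q$ tile $(0,\infty)$. So the sum equals
$\int_0^\infty Q(u)\,du/u=(d-1)!\,\Gamma(\rho)$. Since $Q(u)\le C\min\{u,1/u\}$, the
terms with $|m-L|\ge T$ add up to $O(e^{-T})$. Apply Lemma~\ref{average} to the boundedly
many remaining $m$, and then let $T\to\infty$. This proves \eqref{votelimit}.

It remains to prove consistency. If $1/2<\eta_y(\xx)<1$, then \eqref{votelimit} applies
to both labels, and $V_y(\xx)>V_{1-y}(\xx)$ whp because $\Gamma$ is strictly increasing.

If $\eta_y(\xx)=1$, then $V_{1-y}(\xx)/L^{d-1}\to0$ by \eqref{votelimit}. Apply
Lemma~\ref{average} with $m=\lfloor L\rfloor$ to the indicator that $\xi$ has no point of
label $1-y$ and has a point of label $y$ in $(1/e,1)^d$. Its mean under $\Pi_v$ is
bounded away from $0$. So whp, for at least $cL^{d-1}$ shapes $s$, the box $W_s$ is a
$y$-pattern with a training point in the cell $\prod_i(x_i+e^{-s_i-1},x_i+e^{-s_i})$.
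These cells are disjoint. Hence the prime $y$-patterns through $\xx$ together cover at
least $cL^{d-1}$ points. Since $w(j)\ge j$, we get $V_y(\xx)\ge cL^{d-1}>V_{1-y}(\xx)$ whp.
\eproof

For $w(j)=j$ we have $\Gamma(\rho)=(2d)!\,\rho/(d-1)!$. The proof then shows that, for
$\mu$-almost every $\xx$,
\[
\frac{\sqrt{V_1(\xx)}}{\sqrt{V_0(\xx)}+\sqrt{V_1(\xx)}}\to\eta_1(\xx)
\quad\text{in probability.}
\]
Thus the patterns recover the class probabilities, although each of them is perfectly
pure on the training set.

\subsection*{The pattern of largest coverage}
\begin{proposition}\label{largest}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\eta_y(\xx)^\alpha>e^{-(d-1)}$, then $M_y(\xx)\ge\alpha\ln L$ whp.
\item[(b)] If $\eta_y(\xx)^\alpha<e^{-(d-1)}$ and $\theta_y(\xx)^\alpha<e^{-(d-2)}$, then
$M_y(\xx)<\alpha\ln L$ whp.
\end{enumerate}
\end{proposition}
\bproof
Put $j=\lceil\alpha\ln L\rceil$.

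(a) Let $\Delta=\lceil(\ln L)^2\rceil$. Take the shapes $s\in\cS_{\lfloor L\rfloor}$
whose first $d-1$ entries are multiples of $\Delta$. There are $L^{d-1-o(1)}$ of them.
Let $R_s$ be the dilate of $W_s$ about $\xx$ with $Np(\xx)|R_s|=j$. The diameters of
these boxes tend to $0$ uniformly, and two of them meet in volume at most
$e^{-\Delta}|R_s|$. By \eqref{mass}, the set $U$ of points lying in more than one of them
satisfies $N\mu(U)\le CL^{2d}je^{-\Delta}\to0$. So whp $U$ contains no training point.

The sets $R_s'=R_s\setminus U$ are disjoint. By regularity, $N\mu(R_s')\sim j$ and
$N\mu_y(R_s')\sim\eta_y(\xx)j$, uniformly in $s$. Let $A_s$ be the event that $R_s'$
contains exactly $j$ training points, all of label $y$. Then
\[
\Pr[A_s]=\binom Nj\mu_y(R_s')^j\bigl(1-\mu(R_s')\bigr)^{N-j}=\eta_y(\xx)^je^{o(j)},
\]
so $\sum_s\Pr[A_s]\to\infty$. For $s\ne s'$, the multinomial formula gives
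\[
\frac{\Pr[A_s\cap A_{s'}]}{\Pr[A_s]\Pr[A_{s'}]}
\le\bigl(1-\mu(R_s')\bigr)^{-j}\bigl(1-\mu(R_{s'}')\bigr)^{-j}=1+o(1).
\]
By Chebyshev's inequality some $A_s$ occurs whp. If $U$ contains no training point, the
corresponding $R_s$ is a $y$-pattern of coverage $j$.

(b) Fix $\gamma\in(0,1)$. By regularity, there is a constant $\omega$ such that
$\vartheta_s\le\eta_y(\xx)+\gamma$ whenever $\min_is_i\ge\omega$. For all other shapes,
$\vartheta_s\le\theta_y(\xx)$. Lemma~\ref{first} and \eqref{sums} give
\[
\Pr[M_y(\xx)\ge j]\le CL^{d-1}(\eta_y(\xx)+\gamma)^{(1-\gamma)j}
+CL^{d-2}\theta_y(\xx)^{(1-\gamma)j}.
\]
For small enough $\gamma$, both terms tend to $0$.
\eproof

\noindent\textbf{Proof of Theorem~\ref{maxrule}. }
Let $d\ge2$ and $\eta_y(\xx)>1/2$. By Proposition~\ref{largest}, $\gmax(\xx)=y$ whp if
some $\alpha>0$ satisfies
\begin{equation}\label{criterion}
\eta_{1-y}(\xx)^\alpha<e^{-(d-1)}<\eta_y(\xx)^\alpha
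\qquad\text{and}\qquad\theta_{1-y}(\xx)^\alpha<e^{-(d-2)} .
\end{equation}
The first condition can always be met. Since $\theta_{1-y}(\xx)<1$, the second is
automatic for $d=2$. This proves (i).

Under a noise rate $\varepsilon>0$, we have
$\theta_{1-y}(\xx)\le1-\varepsilon=\eta_y(\xx)$. So \eqref{criterion} holds for $\alpha$
slightly below $(d-1)/\ln(1/(1-\varepsilon))$. For $\varepsilon=0$, it holds for all
large $\alpha$. This proves the first part of (ii).

For the second part, let $X$ be uniform, with $\eta_1=2/5$ where $x_d<1/3$ and
$\eta_1=1$ elsewhere. Let $x_d<1/3$. Then $\eta_0(\xx)=\theta_0(\xx)=3/5$, so
$M_0(\xx)<\alpha\ln L$ whp if $\alpha>(d-1)/\ln(5/3)$. Now consider only boxes whose last
side is $(0,1)$. This is the problem in dimension $d-1\ge2$ with $\eta_1$ equal to the
constant $4/5$. Hence $M_1(\xx)\ge\alpha\ln L$ whp if $\alpha<(d-2)/\ln(5/4)$. Some
$\alpha$ satisfies both conditions, because $(5/4)^2<5/3$ and $2(d-2)\ge d-1$. So
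$\gmax(\xx)=1$ whp, and \eqref{excess} gives an asymptotic excess error of at least
$\frac13\cdot\frac15$.

For (iii), let the target be the constant $1$. With probability tending to
$\varepsilon^2$, the nearest training points on both sides of $x$ have label $0$. Then
$x$ lies in a $0$-pattern and in no $1$-pattern, so both rules output $0$. The asymptotic
excess error is at least $(1-2\varepsilon)\varepsilon^2$. The constant $0$ is treated in
the same way.
\eproof

The failure in (ii) does not come from following individual wrong labels. A long thin
pattern collects its support far from the point being classified, and it beats all the
local patterns. In the vote, such patterns account for only $O(L^{d-2})$ shapes out of
order $L^{d-1}$, and they are outvoted.

\section{Conclusion}
LAD does not need a small hypothesis set in order to learn. With unrestricted patterns it
fits every training label, and in the settings above its error still tends to the Bayes
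error. This gives a proof of the phenomenon observed by Boros et al.~\cite{bor11} for two
precise classifiers, together with cases in which it fails. Our theorems concern exact
optimization and complete sets of patterns, and they give no rates of convergence. It
remains open to determine these rates, to treat dependent binary features, and to decide
how much of the conclusion survives greedy pattern generation.

\end{document}
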